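# Global stability of random recurrent circuits implementing divisive normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Divisive normalization is thought to keep strongly coupled recurrent circuits stable. For ORGaNICs, a cortical circuit model that implements normalization dynamically, Rawat, Heeger and Martiniani proved local stability when the recurrent matrix is the identity. They also speculated that the circuit is typically stable when this matrix is expansive. We prove this speculation for large circuits with a shared normalization pool, and determine when the stability is global. The recurrent matrix is Gaussian, of arbitrary strength, and anywhere between fully asymmetric and symmetric. The input is constant, nonzero, and not strong enough to shut off the recurrence. We show that there is a locally stable fixed point at every coupling strength and every ratio of time constants. It attracts almost every initial condition if the left edge of the spectrum is positive, however large the spectral radius. If the left edge is negative, an open set of trajectories blows up. This failure is caused by the recurrent gain changing sign: when the gain is clipped at zero, the circuit converges globally at every coupling strength and has no chaotic or oscillatory phase. The proof rests on a covariance inequality between the gain and the population activity, valid for fluctuations of any amplitude.

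## 1 Introduction

Strong recurrence usually destabilizes a neural circuit. A linear network diverges once an eigenvalue of its recurrent matrix has real part greater than one. A large random network with saturating nonlinearities becomes chaotic at the same threshold [1].

Divisive normalization (DN) [2] offers a different way to control activity. In oscillatory recurrent gated neural integrator circuits (ORGaNICs) [3], inhibitory neurons pool the squared responses and lower the gain of the recurrent connections. Rawat, Heeger and Martiniani [4] proved that ORGaNICs have a locally stable fixed point for identity recurrence in any dimension, and for any positive recurrent weight in two dimensions. Their random trials remained stable when the largest singular value was raised to 2, which led them to suggest that stability is typical in the expansive regime.

Two obstacles stand in the way of a global theorem of this kind. First, a single gain must control a large number of unstable, non-orthogonal modes. Second, the gain responds with a lag, and lagged negative feedback can sustain oscillations.

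Here, we overcome both obstacles for a shared normalization pool and random recurrence. Let $\lambda_-$ and $\lambda_+$ be the left and right edges of the limiting spectrum. Our main result (Theorem 4.1) gives the last two rows of the following table.

| Circuit | Locally stable | Converges from almost every state |
|---|---|---|
| Linear network | $\lambda_+<1$ | $\lambda_+<1$ |
| ORGaNICs | every strength | if $\lambda_->0$, and not if $\lambda_-<0$ |
| ORGaNICs, gain clipped at zero | every strength | every strength |

When $\lambda_-\le1$, "almost every" becomes "every", and the convergence time does not grow with the number of neurons. In Section 5 we extend the result to weakly heterogeneous circuits, and give a version for deterministic symmetric matrices of any size.

## 2 Related Work

**Stability of ORGaNICs:** The high-dimensional theorem of [4] allows arbitrary normalization weights, but it is local and requires identity recurrence. Morone et al. [5] found, by simulation and perturbation theory, that normalization preserves stability beyond spectral radius one, with critical slowing down preceding an unstable phase. McClain et al. [6] studied a closely related single-pool circuit with symmetric weights and zero-mean input. They computed its fixed points and their linear stability, and showed that the gain pins the spectrum to the stability edge. These are the closest works. To our knowledge, global convergence has not previously been proved for dense expansive recurrence.

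**Random networks:** We use the elliptic ensemble of Sommers et al. [7], together with results from free probability [8, 9]. Linear random dynamics with an instantaneously constrained norm appear in spherical spin models [10]. Our norm is regulated by a dynamical variable with an arbitrary time constant. The view of a non-normal network as a hidden feedforward chain is familiar from [11].

**Passivity:** Excluding oscillations through an averaged input–output inequality is a classical idea of dissipativity theory [12]. The function $r-\log r$ used below is Volterra's. Our contribution is to establish such inequalities for a non-normal network driven through its gain.

## 3 Model description

We consider the ORGaNICs equations of [4] with $n$ neurons of each type, scalar parameters, and all normalization weights equal to $\alpha>0$. We measure time in units of $\tau_y$ and write $u=\mathbf b\odot\mathbf z$, $v=b_0^2\sigma^2$ and $\tau=\tau_a/\tau_y$. The equations become

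$$
\dot y=-y+u+\Gamma(\mathbf a)\odot W_ry,\qquad
\tau\dot a_i=-a_i+v+\alpha\sum_j a_jy_j^2 .\tag{1}
$$

The state is $\mathbf x=(y,\mathbf a)\in\mathbb R^n\times(0,\infty)^n$. The recurrent gain $\Gamma$ acts element-wise and is either

$$
\Gamma(a)=1-\sqrt a\quad(\textit{signed})\qquad\text{or}\qquad
\Gamma(a)=\max(1-\sqrt a,0)\quad(\textit{clipped}).
$$

The signed circuit is the model of [4]. The clipped circuit agrees with it as long as no gain is negative.

Let $\sqrt n\,Z_n$ be the $n\times n$ corner of an infinite array of independent standard Gaussians. For $\eta\in[0,1]$, choose $c_1,c_2$ with $c_1^2+c_2^2=1$ and $2c_1c_2=\eta$. The recurrent matrix and its spectral edges are

$$
W_r=\mu I+\Delta X_n,\qquad X_n=c_1Z_n+c_2Z_n^\top,\qquad \lambda_\pm=\mu\pm\Delta(1+\eta).\tag{2}
$$

Here $\mu\ge0$ is the self-excitation, $\Delta>0$ is the coupling strength, and $\eta$ is the correlation between reciprocal weights. Independent weights correspond to $\eta=0$ and symmetric weights to $\eta=1$.

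For each $n$, the input $u$ is an arbitrary deterministic vector. Its Euclidean norm $|u|$ does not depend on $n$ and satisfies

$$
0<\alpha|u|^2<1-v.\tag{3}
$$

The upper bound says that the gain is positive at the normalization fixed point of the identity circuit, where $a_i=v+\alpha|u|^2$.

We use the norm $\|\mathbf x\|=|y|+\max_i|a_i|$. An initial condition has *size* $R_0$ if $|y|\le R_0$ and $1/R_0\le a_i\le R_0$ for all $i$. Constants may depend on the fixed parameters, but not on $n$.

The differences $a_i-a_j$ decay exactly as $e^{-t/\tau}$. We therefore track $a=a_1$, the gain $g=\Gamma(a)$, and the activity $q=|y|^2$. Since $a_i\ge\min(v,1/R_0)$ at all times,

$$
\dot y=-y+u+gW_ry+\varepsilon_1,\qquad
\frac\tau\alpha\frac{d}{dt}\log a=q-f(a)+\varepsilon_2,\qquad f(a)=\frac{1-v/a}{\alpha},\tag{4}
$$

where $|\varepsilon_1|\le C(R_0)e^{-t/\tau}\|W_r\|\,|y|$ and $|\varepsilon_2|\le C(R_0)e^{-t/\tau}q/a$. Note that $f$ is strictly increasing.

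## 4 Stability analysis of the high-dimensional model with random recurrent weights

We first locate the fixed point. Let $S$ be the shift $Se_j=e_{j+1}$ on $\ell^2(\{0,1,\dots\})$, and define the *limiting chain*

$$
M=\mu I+\Delta(S+\eta S^\top),\qquad u=|u|e_0 .
$$

As $n\to\infty$, the inner products $(W_r^ju)\cdot(W_r^ku)$ converge to $(M^ju)\cdot(M^ku)$ (Appendix A). We have $\|M\|\le\lambda_+$, and $H=(M+M^\top)/2$ satisfies $\lambda_-I\preceq H\preceq\lambda_+I$.

Write $k_\rho=(1,\rho,\rho^2,\dots)$, so that $Sk_\rho=(k_\rho-e_0)/\rho$ and $S^\top k_\rho=\rho k_\rho$. For $0<g<1/\lambda_+$, the steady response of the chain is

$$
y_g=(I-gM)^{-1}u=|u|\kappa k_\rho,\qquad
\frac1g=\mu+\Delta\Big(\frac1\rho+\eta\rho\Big),\qquad
\kappa=\frac{\rho}{g\Delta}=1+\eta\rho^2+\frac{\mu\rho}\Delta,\tag{5}
$$

where $\rho\in(0,1)$. Thus $|y_g|^2=|u|^2\kappa^2/(1-\rho^2)$ increases from $|u|^2$ to $\infty$. By Eq. 3, the equation

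$$
\alpha|y_g|^2+\frac{v}{(1-g)^2}=1\tag{6}
$$

has exactly one root $g_*$ in $(0,\min(1,1/\lambda_+))$. We put $a_*=(1-g_*)^2$.

**Theorem 4.1.** *Fix $\mu\ge0$, $\Delta>0$, $\eta\in[0,1]$ and $\tau,\alpha,v>0$, and assume Eq. 3. Almost surely, the following hold for all sufficiently large $n$.*

*(a) Both circuits have a locally exponentially stable fixed point*
$$\mathbf x^*=\big((I-g_nW_r)^{-1}u,\ (1-g_n)^2\mathbf 1\big),\qquad g_n\to g_* .$$

*(b) In the clipped circuit, $\mathbf x^*$ attracts Lebesgue-almost every initial condition. If $\lambda_-\le1$, it attracts every initial condition, and those of size $R_0$ satisfy*
$$\|\mathbf x(t)-\mathbf x^*\|\le C(R_0)e^{-ct},$$
*with $C(R_0)$ and $c>0$ independent of $n$.*

*(c) In the signed circuit, the conclusions of (b) hold if $\lambda_->0$. If $\lambda_-<0$, a nonempty open set of initial conditions blows up in finite time.*

For example, take $W_r=I+\Delta X_n$. The linear network is unstable for every $\Delta>0$. The signed circuit is globally stable for $\Delta<1/(1+\eta)$ and only locally stable above this value. The clipped circuit is globally stable for every $\Delta$.

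The proof has three steps. Call the circuit *dissipative* if it is clipped, or if it is signed and $\lambda_->0$. The first step, proved in Appendix B, shows that normalization drives the average gain strictly below the instability threshold of the linear network.

**Theorem 4.2.** *For a dissipative circuit there are constants $R,C$ and $\delta\in(0,1)$ such that, almost surely for all large $n$, the following holds. Every solution of initial size $R_0$ is bounded by $C(R_0)$, and satisfies $|y|\le R$, $|g|\le R$ and $1/R\le a\le R$ after a time $T(R_0)$. For almost every initial condition there is a time $t_0$ such that*

$$
\lambda_+\int_s^tg\le(1-\delta)(t-s)+C\qquad\text{for all }t\ge s\ge t_0.\tag{7}
$$

*If $\lambda_-\le1$, this holds for every initial condition, with $t_0\le T(R_0)$.*

The second step concerns the chain driven by a fluctuating gain. Call a stationary random process $g(t)$ *admissible* if its paths are continuous, are bounded by $R$, satisfy Eq. 7 for all real $s\le t$, and are nonnegative unless $\lambda_->0$. The response

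$$
y(t)=\int_0^\infty e^{-s}\exp\Big(M\int_{t-s}^tg\Big)u\,ds\tag{8}
$$

is then a bounded stationary solution of $\dot y=-y+u+gMy$. We write $\langle\cdot\rangle$ for expectation and $\bar g=\langle g\rangle$. By Eq. 7, $\bar g<1/\lambda_+$. In Appendix C we prove that the activity follows the gain, whatever the size or frequency of the fluctuations.

**Theorem 4.3.** *Let $g$ be admissible.*

*(i) If $g\ge0$, then $\operatorname{Cov}(g,|y|^2)>0$ unless $g=\bar g$ almost surely.*

*(ii) If $\lambda_->0$, then $\big\langle(g-g_0)(|y|^2-|y_{g_0}|^2)\big\rangle\ge0$ for every $g_0\in(0,1/\lambda_+)$.*

The inhibitory dynamics impose the opposite sign, so persistent fluctuations are impossible.

**Corollary 4.4.** *Let $a(t)\in[1/R,R]$ be a stationary process for which $g=\Gamma(a)$ is admissible, where $\Gamma$ is the gain of a dissipative circuit. Suppose that $(\tau/\alpha)\frac d{dt}\log a=q-f(a)$, with $q=|y|^2$ given by Eq. 8. Then $a\equiv a_*$ almost surely.*

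*Proof.* For continuous $\varphi$, the quantity $\varphi(a)(q-f(a))$ is the derivative of a bounded stationary process. Its mean is therefore zero.

For the signed gain, take $\varphi=\Gamma-g_*$. Since $|y_{g_*}|^2=f(a_*)$, Theorem 4.3(ii) gives
$$\big\langle(\Gamma(a)-\Gamma(a_*))(f(a)-f(a_*))\big\rangle\ge0 .$$
The integrand is negative unless $a=a_*$.

For the clipped gain, take $\varphi=\Gamma-\bar g$. Then $\operatorname{Cov}(g,q)=\operatorname{Cov}(\Gamma(a),f(a))\le0$, because $\Gamma$ is nonincreasing and $f$ is increasing. By Theorem 4.3(i), $g\equiv\bar g$, and so $q$ is constant. A solution of $\tau\dot a=v-(1-\alpha q)a$ that is bounded on $\mathbb R$ must equal $v/(1-\alpha q)$. If $\bar g=0$, then $q=|u|^2$ and Eq. 3 gives $a<1$, contradicting $\Gamma(a)=0$. Hence $\bar g=1-\sqrt a$, and $\bar g$ solves Eq. 6. ∎

The time constant $\tau$ drops out of this argument, which is why the result holds for arbitrarily slow inhibition. The third step, in Appendix D, transfers the corollary to finite $n$.

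## 5 Stability analysis for heterogeneous circuits and symmetric recurrent weights

Because our estimates do not depend on $n$, the neurons need not be exactly identical. Both results of this section are proved in Appendix E.

**Theorem 5.1.** *Consider a dissipative circuit with $\lambda_-\le1$ under the assumptions of Theorem 4.1. For every $R_0$ there is an $\epsilon>0$, independent of $n$, with the following property for all large $n$. Change each normalization weight, each neuron's time constant and each neuron's value of $v$ by at most $\epsilon$. Change $u$ and $W_r$ by at most $\epsilon$ in Euclidean and operator norm. Then the resulting circuit has a stable fixed point that attracts all initial conditions of size $R_0$.*

For symmetric weights and a circuit started from rest, neither randomness nor large $n$ is needed.

**Theorem 5.2.** *Let $W_r$ be a symmetric matrix of any size and norm. Assume Eq. 3 and $u^\top W_ru\ge0$. For every $\tau>0$ and $a_0>0$, the clipped circuit started from $y=0$, $\mathbf a=a_0\mathbf 1$ converges to a fixed point that does not depend on $\tau$ or $a_0$.*

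## 6 Discussion

**Summary:** A single normalization pool stabilizes a large random recurrent network of any strength. In the original model, global stability is decided by the left edge of the spectrum. When that edge is negative, excessive inhibition reverses the gain and turns suppressed modes into amplified ones. Up to a null set, this is the only way to fail: a signed trajectory whose gains are eventually nonnegative is eventually a clipped trajectory, to which Theorem 4.1(b) applies.

**Slow dynamics:** By Eq. 5, the distance of the effective recurrent matrix from the stability edge is
$$1-g_*\lambda_+=g_*\Delta(1-\rho)(1-\eta\rho)/\rho .$$
If $\lambda_+(1-\sqrt v)>1$, Eq. 6 gives $1-\rho\asymp|u|^2$ for weak inputs. The distance is then of order $|u|^2$ for $\eta<1$ and of order $|u|^4$ for $\eta=1$. This connects our fixed point to the critical state found at zero input in [6].

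**Limitations:** We treat a shared pool and small perturbations of it, with a constant input chosen independently of the random weights. The required size $n$ depends on the parameters and is not quantified. Theorem 4.1 concerns typical matrices, so it does not address the worst-case Conjecture 5.3 of [4]. We do not cover $\eta<0$, inputs violating Eq. 3, or global convergence of the signed circuit at $\lambda_-=0$.

**Future work:** With several distinct pools, the effective recurrent matrices at different times no longer commute. It would be useful to know which pool structures preserve Theorem 4.3.

## A Random matrix estimates

Consider the full Fock space over $\mathbb R^2$, with vacuum $\Omega$ and creation operators $\ell(h)\xi=h\otimes\xi$. These satisfy $\ell(h')^*\ell(h)=(h\cdot h')I$. Choose unit vectors $e,e'$ with $e\cdot e'=\eta$, and set
$$X=\ell(e)+\ell(e')^* .$$
This is the standard model of $c_1Z+c_2Z^*$ for a circular element $Z$.

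We use strong asymptotic freeness of real Gaussian matrices [8, 9]. It states that almost surely, for every noncommutative polynomial $p$,
$$
\tfrac1n\operatorname{tr}p(X_n,X_n^\top)\to\Omega\cdot p(X,X^*)\Omega,\qquad
\|p(X_n,X_n^\top)\|\to\|p(X,X^*)\|.
$$
The law of $X_n$ is invariant under orthogonal conjugation. Concentration on the sphere and the Borel–Cantelli lemma therefore give, with $\hat u=u/|u|$,

$$
\hat u\cdot p(X_n,X_n^\top)\hat u\to\Omega\cdot p(X,X^*)\Omega\qquad\text{almost surely}.\tag{9}
$$

We fix a realization with these properties. On the invariant subspace with basis $e_j=e^{\otimes j}$, the operator $X$ acts as $S+\eta S^\top$. Hence $(W_r^ju)\cdot(W_r^ku)\to(M^ju)\cdot(M^ku)$. Since $\|W_r\|$ is bounded, for each $k$ we get

$$
(e^{GW_r}u)\cdot(W_r^ke^{G'W_r}u)\to(e^{GM}u)\cdot(M^ke^{G'M}u),\tag{10}
$$

locally uniformly in $G,G'\in\mathbb R$.

**Lemma A.1.** *For every $\epsilon>0$ there is $C$ such that, for large $n$ and all $G\ge0$,*
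$$\|e^{GW_r}\|\le Ce^{(\lambda_++\epsilon)G},\qquad\|e^{-GW_r}\|\le Ce^{-(\lambda_--\epsilon)G}.$$

*Proof.* If $|\zeta|>1+\eta$, Rouché's theorem gives $\zeta=1/w+\eta w$ with $0<|w|<1$. Then
$$\zeta-X=w^{-1}\big(I-w\ell(e')^*\big)\big(I-w\ell(e)\big)$$
is invertible. So $X$ has spectral radius at most $1+\eta$. With $r=1+\eta+\epsilon/\Delta$, there is $N$ such that $\|X^N\|<r^N$, and the same holds for $X_n$ when $n$ is large. Thus $\|X_n^k\|\le Cr^k$ for all $k$. Summing the exponential series proves the lemma. ∎

**Lemma A.2.** *For every $\epsilon>0$ there is $K$ such that, for large $n$ and every $\lambda\in[\lambda_-,\lambda_+]$, some $k\in\mathbb R^n$ satisfies*
$$k\cdot\hat u=1,\qquad|k|\le K,\qquad|W_r^\top k-\lambda k|\le\epsilon .$$

*Proof.* Write $\lambda=\mu+\Delta x$, so that $|x|\le1+\eta$. We first show that $(X-x)\xi=\Omega$ has no solution.

Suppose it has one. Then $\ker(X^*-x)\perp\Omega$. The reflection exchanging $e$ and $e'$ induces an orthogonal map that fixes $\Omega$ and conjugates $X$ to $X^*$. So $\mathcal N=\ker(X-x)$ is also orthogonal to $\Omega$.

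Take the solution $\xi\perp\mathcal N$. Decompose it by its last tensor factor as $\xi=-w\Omega+\xi'\otimes e+\xi''\otimes e^\perp$, where $e^\perp$ is a unit vector orthogonal to $e$. Using $X(\phi\otimes h)=(X\phi)\otimes h+(\phi\cdot\Omega)(e'\cdot h)\Omega$, the equation becomes
$$
(X-x)\xi'=w\Omega,\qquad\xi''\in\mathcal N,\qquad xw+\eta\,\xi'\cdot\Omega=1 .
$$
The first relation gives $\xi'-w\xi\in\mathcal N$. Hence $\xi'\cdot\Omega=-w^2$ and $|\xi'|\ge|w||\xi|$. It follows that $w\ne0$, that $x=1/w+\eta w$, and that $|\xi|^2\ge w^2+w^2|\xi|^2$. The last inequality forces $|w|<1$, so $|x|>1+\eta$. This is a contradiction.

By the Riesz representation theorem, there is consequently no bound of the form $|\phi\cdot\Omega|\le C|(X^*-x)\phi|$. So there are vectors $\phi$ with $\phi\cdot\Omega=1$ and $|(X^*-x)\phi|$ arbitrarily small. Project $\phi$ onto the reducing subspace generated by $\Omega$, and approximate the projection by some $p(X,X^*)\Omega$. By Eq. 9, a rescaling of $p(X_n,X_n^\top)\hat u$ has the required properties for all $\lambda$ in a neighborhood of the given one. Finitely many such neighborhoods cover $[\lambda_-,\lambda_+]$. ∎

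## B Proof of Theorem 4.2

### B.1 Boundedness

We use a function of the form
$$U=y^\top Py+\frac\tau\alpha\int_1^a\psi(s)\frac{ds}s .$$
We first differentiate it along Eq. 4 without the terms $\varepsilon_1,\varepsilon_2$.

*Signed gain.* Take $\psi=-2\Gamma$ and $P=2\int_0^\infty e^{-tW_r^\top}e^{-tW_r}dt$. Then $PW_r+W_r^\top P=2I$. By Lemma A.1, $\|W_r\|^{-1}I\preceq P\preceq CI$. The terms $2gq$ cancel, leaving
$$\dot U\le-y^\top Py+u^\top Pu+2\Gamma(a)f(a).$$

*Clipped gain.* Fix $\Lambda\ge\max(1,\|W_r\|)$ and $\theta\in(\alpha|u|^2,1)$. Take $P=I$ and $\psi=\theta-2\Lambda\Gamma$. Since $\dot q\le-q+|u|^2+2\Lambda gq$,
$$\dot U\le-(1-\theta)q+|u|^2-\psi(a)f(a).$$

In both cases, $U\to\infty$ as $q+|\log a|\to\infty$, uniformly in $n$. Restoring the error terms gives
$$\dot U\le-cq+B(a)+C(R_0)e^{-t/\tau}q,$$
where $B$ is continuous and has negative upper limit as $a\to0$ and as $a\to\infty$. Gronwall's inequality bounds the solution until $C(R_0)e^{-t/\tau}\le c/2$. From then on, $\dot U\le-c'<0$ outside a sublevel set that depends on neither $n$ nor $R_0$. This proves the first assertion.

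### B.2 The average gain

Apply Lemma A.2 with $\epsilon=|u|/(4R^2)$. For $\lambda\in[\lambda_-,\lambda_+]$, put $Y=k\cdot y$. After increasing $T(R_0)$ to make $k\cdot\varepsilon_1$ small, we have
$$\dot Y=(\lambda g-1)Y+F(t),\qquad F\ge|u|/2,\qquad|Y|\le KR .$$
Set $c_0=|u|/(4+4\lambda_+R)$. Whenever $|Y|\le c_0$, we have $\dot Y\ge|u|/4$.

Time therefore splits into at most three consecutive phases:

- a *negative phase* with $Y\le-c_0$, possibly empty or infinite;
- a crossing, of length at most $8c_0/|u|$;
- a permanent *positive phase* with $Y\ge c_0$.

Integrate $\frac d{dt}\log|Y|=\lambda g-1+F/Y$, and put $\delta=\min(1/2,|u|/(2KR))$. This gives

$$
\int_s^t(\lambda g-1)\ \begin{cases}\le C-\delta(t-s)&\text{in the positive phase},\\ \ge-C+\delta(t-s)&\text{in the negative phase}.\end{cases}\tag{11}
$$

It remains to show that $\lambda_+$ reaches its positive phase.

Suppose that $\lambda$ is in its positive phase from time $T$ on, and let $\lambda\le\lambda'\le\min(\lambda+\delta,\lambda_+)$. If $\lambda'$ is in its negative phase on $[T,t]$, then Eq. 11 and $g\le1$ give
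$$2\delta(t-T)-2C\le(\lambda'-\lambda)\int_T^tg\le\delta(t-T).$$
Hence $t-T\le2C/\delta$. The positive phase thus spreads from any $\lambda$ to $\lambda_+$ in bounded time.

If $\lambda_-\le1$, start from $\lambda=\min(\mu,1)$. Since $\lambda g\le1$, its negative phase lasts at most $C/\delta$. This proves the last assertion of the theorem.

Otherwise start from $\lambda=\mu$. Fix the initial differences $a_i-a_1$, and regard Eq. 4 as a time-dependent flow in $(y,a)$. Its divergence is
$$n\Big(g\,\frac{\operatorname{tr}W_r}n-1\Big)+\frac{\alpha q-1}\tau+O(ne^{-t/\tau}).$$
Liouville's formula applies, by smoothing, because the field is locally Lipschitz with continuous divergence. Take $n$ so large that $n(\delta-R|\operatorname{tr}W_r/n-\mu|)>1/\tau$. If the negative phase lasts forever, Eq. 11 shows that the Jacobian determinant of the flow tends to infinity.

The images of any compact set of initial conditions stay bounded, so the integral of this determinant over that set stays bounded. By Fatou's lemma, an infinite negative phase occurs only on a null set. Fubini's theorem over the initial differences completes the proof. ∎

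## C Proof of Theorem 4.3

We repeatedly use the fact that a bounded stationary process with bounded derivative has zero mean derivative.

### C.1 An energy identity

Fix $g_0\in(0,1/\lambda_+)$, and write $h=g-g_0$, $y^\circ=y_{g_0}$ and $d=y-y^\circ$. Then $\dot d=-d+gMd+hMy^\circ$ and $|y|^2-|y^\circ|^2=|d|^2+2d\cdot y^\circ$. For any bounded symmetric $P$, subtracting $\langle d^\top P\dot d\rangle=0$ gives

$$
\big\langle h(|y|^2-|y^\circ|^2)\big\rangle
=\big\langle d^\top(P-g_0I)d\big\rangle
+\big\langle g\,d^\top(I-PM)d\big\rangle
+\big\langle h\,d\cdot(2y^\circ-PMy^\circ)\big\rangle.\tag{12}
$$

We will choose $P$ to make the first two terms nonnegative. The last term is linear in $d$, and we reduce it to scalar modes.

### C.2 Reduction to scalar modes

Call $\psi\in\ell^2$ *representable* if there is a finite positive measure $\nu_\psi$ on $[\lambda_-,\lambda_+]$ such that
$$\psi\cdot M^ku=\int\lambda^k\,d\nu_\psi\qquad\text{for all }k\ge0 .$$
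These vectors form a convex cone. The cone is closed, by weak compactness of measures of bounded mass. It is also invariant under $e^{-tM^\top}$, which multiplies the measure by $e^{-t\lambda}$.

**Lemma C.1.** *The vector $k_\rho$ is representable for every $\rho\in(-1,1)$.*

*Proof.* For small $w$ and $\zeta=1/w+\eta w$, we have $(\zeta-S-\eta S^\top)^{-1}e_0=wk_w$. Its inner product with $k_\rho$ is $w/(1-\rho w)$.

Consider the symmetric operator $T_\rho=\sqrt\eta(S+S^\top)+\rho e_0e_0^\top$. Since $(\zeta-T_0)^{-1}e_0=wk_{\sqrt\eta w}$, the rank-one perturbation formula gives $e_0\cdot(\zeta-T_\rho)^{-1}e_0=w/(1-\rho w)$ as well. Hence $k_\rho\cdot M^ke_0=e_0\cdot(\mu I+\Delta T_\rho)^ke_0$ for all $k$.

Finally,
$$0\preceq(\sqrt\eta I\pm S)(\sqrt\eta I\pm S)^\top=(1+\eta)I\pm T_0-e_0e_0^\top,$$
so $\|T_\rho\|\le1+\eta$. The spectral theorem supplies the measure. ∎

In particular, $u$ and $y^\circ$ are representable. Let $Y_\lambda$ be given by Eq. 8 with $M$ replaced by the scalar $\lambda$ and $u$ by $1$. It is bounded above and away from zero. Define
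$$\gamma=1-g_0\lambda>0,\qquad J(\lambda)=\langle h(Y_\lambda-1/\gamma)\rangle .$$
For representable $\psi$, Eq. 8 gives

$$
\langle h\,d\cdot\psi\rangle=\int J\,d\nu_\psi.\tag{13}
$$

The ratio $r=\gamma Y_\lambda$ satisfies $\dot r=\gamma(1-r)+\lambda hr$. Averaging the derivative of $r-\log r$, we obtain

$$
\lambda J(\lambda)=\big\langle(r-1)^2/r\big\rangle\ge0.\tag{14}
$$

### C.3 Nonnegative gain

Assume $g\ge0$. If $\bar g=0$ there is nothing to prove, so take $g_0=\bar g>0$. By Eq. 14, modes with $\lambda<0$ contribute with the wrong sign. The next lemma bounds all modes in terms of one quantity, so that their contributions can be compared.

Let $\Sigma$ be the spectral measure of the centered process $h$, and let $\xi$ be the stationary solution of $\dot\xi=h-\xi$. Put
$$\mathcal V=\langle\xi^2\rangle=\int\frac{d\Sigma(\omega)}{1+\omega^2}.$$
This is positive unless $h=0$ almost surely.

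**Lemma C.2.** *For every $\lambda\le\lambda_+$, we have $J(\lambda)\ge(\lambda-\bar g\lambda^2/2)\,\mathcal V$.*

*Proof.* The case $\lambda=0$ is trivial. Otherwise, averaging the equation for $Y_\lambda$ gives $\lambda J=\gamma\langle Y_\lambda\rangle-1$. With $G_t=\int_0^tg$, Taylor's formula about $\langle G_t\rangle=\bar gt$ yields
$$
J=\frac\gamma\lambda\int_0^\infty e^{-t}\big\langle e^{\lambda G_t}-e^{\lambda\bar gt}\big\rangle dt
=\gamma\int_0^1\!\!\int_0^\infty\theta e^{-pt}\Big\langle(G_t-\bar gt)^2\,\lambda e^{\lambda(1-\theta)G_t}\Big\rangle\,dt\,d\theta,
$$
where $p=1-\theta\bar g\lambda>0$. Since $G_t\ge0$, we have $\lambda e^{\lambda(1-\theta)G_t}\ge\lambda$ for either sign of $\lambda$. Moreover,
$$
\int_0^\infty e^{-pt}\operatorname{Var}(G_t)\,dt=\frac2p\int\frac{d\Sigma}{p^2+\omega^2},
\qquad\frac\lambda{p^2+\omega^2}\ge\frac\lambda{1+\omega^2}.
$$
Therefore

$$
J\ge2\lambda\gamma\mathcal V\int_0^1\frac\theta p\,d\theta
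=\mathcal V\Big(\lambda-2\bar g\lambda^2\int_0^1\frac{\theta(1-\theta)}p\,d\theta\Big).\tag{15}
$$

If $\bar g\lambda\le1/2$, the last integral is at most $\int_0^1\frac{\theta(1-\theta)}{1-\theta/2}d\theta=3-4\log2<1/4$. This proves the claim in that range.

Now let $\bar g\lambda>1/2$, and put $L=(\log r)/\lambda$. Since $(r-1)^2/r\ge(\log r)^2$, Eq. 14 gives $J\ge\lambda\langle L^2\rangle$. Also,
$$\dot L=h-\vartheta L,\qquad\vartheta=\gamma\,\frac{1-1/r}{\log r}.$$
Here $0<\vartheta\le\gamma/\min(1,r)\le1$, because $Y_\lambda\ge1$ implies $r\ge\gamma$. Averaging the derivative of $(L-\xi)^2$ gives
$$\mathcal V=\big\langle(1+\vartheta)\xi L-\vartheta L^2\big\rangle\le\tfrac34\mathcal V+\tfrac13\langle L^2\rangle .$$
The inequality holds pointwise: it is affine in $\vartheta$, and at $\vartheta=0$ and $\vartheta=1$ it is the AM–GM inequality. Thus $J\ge\frac34\lambda\mathcal V\ge(\lambda-\bar g\lambda^2/2)\mathcal V$. ∎

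Take $P=\bar gI$ in Eq. 12. The first term vanishes. The second is nonnegative because $g\ge0$ and $\bar gH\preceq I$. In the third, $2y^\circ-\bar gMy^\circ=y^\circ+u$. By Eq. 13 and Lemma C.2,
$$\operatorname{Cov}(g,|y|^2)\ge\mathcal V\,D,\qquad D=(y^\circ+u)\cdot\big(M-\tfrac12\bar gM^2\big)u .$$
To show that $D>0$, rescale to $|u|=1$ and write
$$2D=y^\circ\cdot(M-\bar gM^2)u+y^\circ\cdot Mu+u\cdot(2M-\bar gM^2)u .$$
With $m=\mu+\Delta\rho$, we have $k_\rho\cdot Mu=m$ and $k_\rho\cdot M^2u=m^2+\eta\Delta^2$. We bound the three terms using Eq. 5.

- The first is nonnegative, because $m/\bar g-m^2=m\Delta(1/\rho-(1-\eta)\rho)\ge\Delta^2(1-(1-\eta)\rho^2)\ge\eta\Delta^2$.
- The second is $\kappa m\ge\kappa\Delta\rho=\kappa^2\bar g\Delta^2>\eta\bar g\Delta^2$.
- The third is $2\mu-\bar g(\mu^2+\eta\Delta^2)\ge-\eta\bar g\Delta^2$.

Their sum is positive, which proves (i).

### C.4 Gain of either sign

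Assume $\lambda_->0$, and take $P=2\int_0^\infty e^{-tM^\top}e^{-tM}dt$. This is the unique bounded solution of $PM+M^\top P=2I$. Since $|e^{-tM}d|\ge e^{-\lambda_+t}|d|$, we have $P\succeq I/\lambda_+\succeq g_0I$.

In Eq. 12, the first term is now nonnegative, the second vanishes, and the third equals $\langle h\,d\cdot M^\top Py^\circ\rangle$. If $Py^\circ$ is representable, the third term is $\int\lambda J\,d\nu_{Py^\circ}$, which is nonnegative by Eq. 14. It remains to prove representability.

Put $\beta=\Delta(1+\eta)/2$ and $\psi=H^{-1}e_0$. For $0<|x|<1$,
$$Hk_x=\phi(x)k_x-\frac\beta xe_0,\qquad\phi(x)=\mu+\beta\Big(x+\frac1x\Big).$$
Since $\phi(-1)=\lambda_->0$, the function $\phi$ has a root $x_0\in(-1,0)$. Hence
$$\psi=\frac{|x_0|}\beta k_{x_0},\qquad H^{-1}k_\rho=\frac{k_\rho+(\beta/\rho)\psi}{\phi(\rho)}.$$
By Lemma C.1, both $\psi$ and $H^{-1}y^\circ$ are representable.

The relation $S^\top S-SS^\top=e_0e_0^\top$ gives $MH+HM^\top=2H^2-\chi e_0e_0^\top$, where $\chi=\Delta(1-\eta)\beta\ge0$. Equivalently, $H^{-1}M+M^\top H^{-1}=2I-\chi\psi\psi^\top$. Solving the Lyapunov equation for $P-H^{-1}$ gives
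$$Py^\circ=H^{-1}y^\circ+\chi\int_0^\infty\big(\psi\cdot e^{-tM}y^\circ\big)\,e^{-tM^\top}\psi\,dt .$$
The scalar factor equals $\int e^{-t\lambda}\gamma^{-1}d\nu_\psi\ge0$. So $Py^\circ$ lies in the closed cone of representable vectors, which proves (ii). ∎

## D Proof of Theorem 4.1

### D.1 Local stability, uniformly in the dimension

For $0\le g<1/\lambda_+$ and $\operatorname{Re}s\ge0$, write
$$\big((1+s)I-gW_r\big)^{-1}=\int_0^\infty e^{-(1+s)t}e^{gtW_r}dt .$$
By Lemma A.1, this is bounded uniformly in $s$ and large $n$, locally uniformly in $g$. By Eq. 10, $|(I-gW_r)^{-1}u|^2\to|y_g|^2$ locally uniformly. The intermediate value theorem then gives roots $g_n\to g_*$ of the finite version of Eq. 6. These define the fixed points $\mathbf x^*=(y^*,a^*\mathbf 1)$.

Consider the Jacobian $A_n$ in the variables $(y,a)$ on the subspace where all $a_i$ are equal. The Schur complement of the $y$ block in $sI-A_n$, multiplied by $\tau$, is
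$$\tau s+\frac v{a^*}+\alpha\sqrt{a^*}\,\Theta_n(s),\qquad\Theta_n(s)=y^{*\top}\big((1+s)I-g_nW_r\big)^{-1}W_ry^* .$$
Let $\nu$ represent $y_{g_*}$, and put $\gamma=1-g_*\lambda$. By Eq. 10, locally uniformly on $\operatorname{Re}s\ge0$,
$$\Theta_n(s)\to\Theta(s)=\int\frac{\lambda\,d\nu}{\gamma(s+\gamma)} .$$
Since $\gamma<1$ exactly when $\lambda>0$,
$$
\operatorname{Re}\Theta(i\omega)=\int\frac{\lambda\,d\nu}{\gamma^2+\omega^2}
\ge\frac{\int\lambda\,d\nu}{1+\omega^2}=\frac{y_{g_*}\cdot Mu}{1+\omega^2}\ge0 .
$$
As $\Theta$ vanishes at infinity, the maximum principle gives $\operatorname{Re}\Theta\ge0$ on the closed right half-plane. The Schur complements are therefore bounded away from zero there, with the term $\tau s$ handling large $|s|$.

Both $A_n$ and its resolvent on this half-plane are thus uniformly bounded. The resolvent bound extends to $\operatorname{Re}s\ge-c$, and a contour integral gives $\|e^{tA_n}\|\le Ce^{-ct}$.

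The remaining variables $a_i-a_1$ decay at rate $1/\tau$ and enter the other equations through a uniformly bounded operator. Near $\mathbf x^*$, the second derivative of the vector field is uniformly bounded in the norm $\|\cdot\|$. Variation of constants now gives exponential stability on a ball of radius $\epsilon_0$, with radius and rate independent of $n$. This proves (a).

### D.2 Global convergence

Consider a dissipative circuit. After a time shift, every solution satisfying Eq. 7 has the following properties for all $t\ge0$: the bounds of Theorem 4.2 hold, Eq. 7 holds, and
$$\max_i|a_i-a|+|\varepsilon_1|+|\varepsilon_2|\le e^{-t/\tau}.$$
When $\lambda_-\le1$, the shift is bounded in terms of $R_0$. It therefore suffices to show that, for large $n$, all such solutions enter the $\epsilon_0$-ball within a common time.

Suppose not. Then there are such solutions $\mathbf x^{(j)}$, in dimensions $n_j\to\infty$, that avoid the ball on $[0,2j]$.

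By Lemma A.1 and Eq. 7, the propagator $\exp\big(-(t-s)I+W_r\int_s^tg\big)$ has norm at most $Ce^{-\delta(t-s)/2}$. For negative values of $\int_s^tg$, which occur only in the signed circuit, this uses $\lambda_->0$. Hence, for $t\ge L$,

$$
y^{(j)}(t)=\int_0^Le^{-s}\exp\Big(W_r\int_{t-s}^tg^{(j)}\Big)u\,ds+O(e^{-\delta L/2})+o(1),\tag{16}
$$

where $o(1)\to0$ as $t\to\infty$, uniformly in $j$.

Extend $a^{(j)}$ as a constant to negative times. These functions are uniformly Lipschitz with values in $[1/R,R]$. Their translates therefore lie in a compact metric space under locally uniform convergence. Let $\mathbb P_j$ be the law of $a^{(j)}(t+\cdot)$, with $t$ uniform on $[j,2j]$. A subsequence converges weakly to a shift-invariant law $\mathbb P$.

Each path in the support of $\mathbb P$ is a limit of translates $a^{(j)}(t_j+\cdot)$ with $t_j\in[j,2j]$. Its gain satisfies Eq. 7 at all times. By Eqs. 10 and 16, the corresponding activities converge boundedly to the squared norm of Eq. 8. The integrated equation for $\log a$ therefore passes to the limit. Corollary 4.4 now shows that $\mathbb P$ is concentrated on the constant path $a_*$.

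Consequently $a^{(j)}(t_j+\cdot)\to a_*$ for some $t_j\in[j,2j]$. By Eq. 16,
$$|y^{(j)}(t_j)-(I-g_*W_r)^{-1}u|\to0 .$$
Since $g_n\to g_*$ and the resolvents are bounded, $\|\mathbf x^{(j)}(t_j)-\mathbf x^*\|\to0$. This contradiction proves (b) and the first part of (c).

### D.3 Blow-up of the signed circuit

The elliptic law [13] states that, for $\eta<1$, the eigenvalue distribution of $X_n$ converges almost surely to the uniform law on the ellipse with real semiaxis $1+\eta$ and imaginary semiaxis $1-\eta$. For $\eta=1$, the limit is the semicircle law on $[-2,2]$. So if $\lambda_-<0$, the matrix $W_r$ has an eigenvalue with negative real part for large $n$. Fix such an $n$; constants in this subsection may depend on it.

For small generic $\beta>0$, the matrix $A=-W_r-\beta I/2$ has an eigenvalue with positive real part, and $QA+A^\top Q=I$ has a real symmetric solution. Testing this equation on the corresponding eigenvector shows that $V=y^\top Qy$ takes positive values.

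Consider the nonempty open set
$$\{V>V_0,\ a>a_0,\ \max_i|a_i-a|<1\},$$
with $V_0$ and $a_0$ large. On this set $q\ge V/\|Q\|$ is large, and
$$
\dot V\ge(\sqrt a-1)(\beta V+q)-Cq\ge\tfrac\beta2\sqrt a\,V,\qquad
\tau\frac d{dt}\log a\ge-1+\tfrac\alpha2q\ge cV .
$$
The set is therefore forward invariant. On it, $N=V\sqrt a$ satisfies $\dot N\ge cN(\sqrt a+V)\ge2cN^{3/2}$, so $N$ diverges in finite time. ∎

## E Proofs for Section 5

**Proof of Theorem 5.1.** In the norm $\|\cdot\|$, the perturbations change the vector field by $O(\epsilon)$ on bounded sets where the $a_i$ are bounded below. Near $\mathbf x^*$ they also change its derivative by $O(\epsilon)$. These bounds, and the Lipschitz constants of the field, do not depend on $n$.

By Appendix D.1, there are a time $T$ and a closed ball $\mathcal B$ about $\mathbf x^*$, with $T$ and the radius independent of $n$, on which the unperturbed time-$T$ map is a $1/4$-contraction. For small $\epsilon$, the perturbed map is a $1/2$-contraction of $\mathcal B$ into its interior. Its unique fixed point is an equilibrium, because small time translates of that point are also fixed.

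By Theorem 4.1, all unperturbed solutions of size $R_0$ lie in the concentric ball of half the radius at a common time, independent of $n$. For small $\epsilon$, Gronwall's inequality places the perturbed solutions in $\mathcal B$ at that time. ∎

**Proof of Theorem 5.2.** The case $W_ru=0$ is immediate. Otherwise, restrict $W_r$ to the invariant subspace generated by $u$, which contains the trajectory, and call the restriction $M$. Let $\nu$ be the spectral measure of $u$, and let $\lambda_+$ be the largest point of its support. Since $\int\lambda\,d\nu\ge0$, we have $\lambda_+>0$. We check each ingredient of the preceding proof for this $M$.

*Average gain.* The clipped case of Appendix B.1 holds for any matrix. The component of $y$ along the top eigenvector, oriented to have positive forcing, starts at zero. It therefore has no negative phase, and Eq. 7 follows from Eq. 11. Also, $\|e^{GM}\|\le e^{\lambda_+G}$ for $G\ge0$.

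*Fixed point.* The function $|y_g|^2=\int(1-g\lambda)^{-2}d\nu$ is convex, has nonnegative slope at zero, and diverges at $1/\lambda_+$. So Eq. 6 has a unique root in $(0,\min(1,1/\lambda_+))$. By the spectral theorem, $u$ and $y_g$ are represented by $\nu$ and $\nu/\gamma$. Appendix D.1 applies because $\int\lambda\gamma^{-1}d\nu\ge\int\lambda\,d\nu\ge0$.

*Covariance.* Eq. 15 holds for all $\lambda\le\lambda_+$. Together with Eq. 12 for $P=\bar gI$, it gives
$$
\operatorname{Cov}(g,|y|^2)\ge\int\Big(1+\frac1\gamma\Big)J\,d\nu
\ge2\mathcal V\int\lambda\Big(1+\int_0^1\frac{2\theta-1}{1-\theta\bar g\lambda}\,d\theta\Big)d\nu .
$$
The inner integral has the sign of $\lambda$, so the right side is positive whenever $\mathcal V>0$.

Corollary 4.4 therefore holds for $M$. Appendix D.2, applied to the constant sequence of matrices $M$, gives convergence to the fixed point determined by Eq. 6. ∎
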